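# Necessary and Sufficient Conditions for Boundedness of Q-Learning Iterates in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study totally asynchronous Q-learning for undiscounted finite Markov decision processes and turn-based stochastic games. Yu and Bertsekas proved that the iterates are bounded with probability one if a proper policy exists and every improper policy has infinite cost. We determine exactly the models for which this conclusion holds. In the one-player case, the condition is that every policy keeps the accumulated cost bounded below along almost every trajectory, and that some policy keeps it bounded above. Under this condition we strengthen the conclusion to a bound on the expected supremum of the iterates. When it fails, we construct an admissible update schedule that makes the iterates unbounded with probability one, and we determine the worst-case order of growth.

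## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a finite Markov decision process (MDP) and pays undiscounted costs until a goal state is entered. Unless stated otherwise, our policies are stationary and deterministic. A policy is *proper* if it leads to the goal with probability one (w.p.1) from every state. The standard model conditions are those of Bertsekas and Tsitsiklis [BT91].

**Assumption 1.1.** *(i) Some policy is proper. (ii) Each policy that is not proper has expected total cost $+\infty$ from some state.*

Q-learning [Wat89] estimates the optimal costs of state-control pairs from sampled transitions. In the totally asynchronous framework of Tsitsiklis [Tsi94], the order of the updates, their stepsizes and their delays may all depend on the history. Tsitsiklis proved convergence under Assumption 1.1 provided that the iterates are bounded, and Yu and Bertsekas [YB13] proved that they are. Yu [Yu14] extended this result to a class of games whose Bellman equation has a unique solution.

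Recent applications still use Assumption 1.1 [YH26], or exclude nonterminal end components [CB26]. For nonexpansive maps with several fixed points, Bravo and Cominetti [BC24] prove convergence of stochastic iterations, but with synchronous updates and stronger stepsize conditions.

In this paper we replace Assumption 1.1 by a condition that is both necessary and sufficient. Let $X_k$ be the random cost accumulated in the first $k$ transitions.

**Assumption 1.2.**

*(i) For some policy, $\sup_k X_k<\infty$ w.p.1 from every state.*

*(ii) For every policy, $\inf_k X_k>-\infty$ w.p.1 from every state.*

We prove that the iterates are bounded w.p.1 for all admissible stepsizes and delays if and only if Assumption 1.2 holds. This condition allows costs of both signs, zero-cost cycles, unbounded sets of solutions of the Bellman equation, and states from which the goal is unreachable. It cannot be expressed through transition probabilities and expected costs alone: two problems with the same Bellman operator can fall on opposite sides of it.

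We also show that boundedness for all admissible schedules entails a bound on $\mathrm E\sup_t\|Q_t\|$ that is linear in the sum of the squared stepsizes. In all other models, the worst-case growth is proportional either to the sum of the stepsizes or to its square root. We prove these results for turn-based games, a setting in which upper and lower boundedness are the same problem.

Section 2 gives definitions and earlier results. Section 3 states the main theorems. Sufficiency is proved in Sections 3.1 and 3.2, and necessity in Section 3.3. Section 3.4 treats growth rates, and Section 3.5 gives consequences. Section 4 contains an example.

## 2 Preliminaries

### 2.1 Notation and Definitions

The states form a finite set $S_o=S\cup\{0\}$, and the process stops at $0$. Each $i\in S$ has a finite nonempty control set $U(i)$. Let $R=\{(i,u): i\in S,\ u\in U(i)\}$. Using the pair $x\in R$ produces a cost $c$ and a successor $s\in S_o$ with a given joint law $\mathbf P_x$, where $\mathrm E_x c^2<\infty$. We write $p_{xj}=\mathbf P_x(s=j)$.

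The set $S$ is partitioned into $S_{\min}$ and $S_{\max}$. A minimizer chooses the controls on $S_{\min}$ by a policy $\mu$, and a maximizer chooses them on $S_{\max}$ by a policy $\nu$. An MDP is the case $S_{\max}=\emptyset$. For $Q\in\mathbb R^R$, set $V_0(Q)=0$ and

$$V_j(Q)=\begin{cases}\min_{v\in U(j)}Q(j,v),&j\in S_{\min},\\ \max_{v\in U(j)}Q(j,v),&j\in S_{\max},\end{cases}\qquad (FQ)(x)=\mathrm E_x[c+V_s(Q)].$$

The Bellman equation is $Q=FQ$. Vector inequalities and additions of scalars are componentwise, and $\|\cdot\|$ is the sup-norm. For a scalar $\Delta\ge0$,

$$Q\ge q-\Delta\quad\Longrightarrow\quad V_j(Q)\ge V_j(q)-\Delta\quad\text{for all } j\in S_o.\tag{2.1}$$

The letter $K$ denotes finite constants that do not depend on the initial iterate, stepsizes or delays. Its value may change from line to line.

For games, Assumption 1.2 takes the following form.

**Assumption 2.1.**

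*(i) There is a $\mu$ such that, for every $\nu$ and every initial state, $\sup_kX_k<\infty$ w.p.1.*

*(ii) There is a $\nu$ such that, for every $\mu$ and every initial state, $\inf_kX_k>-\infty$ w.p.1.*

By a *class* we mean the set of pairs used on a recurrent class, other than $\{0\}$, of the chain induced by some $(\mu,\nu)$. Its *mean* is the expected one-stage cost under its invariant distribution. A class is

- *positive* or *negative* if its mean has that sign;
- *flat* if there is a function $h$ such that $c=h(i)-h(s)$ holds $\mathbf P_x$-almost surely for each of its pairs $x=(i,u)$;
- *fluctuating* if it has mean zero and is not flat.

Flat classes have mean zero, so every class has exactly one of these four types. For integer costs this classification appears in Baier et al. [BBDGS18], where the last two types are called zero and gambling components. The following fact is standard.

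**Lemma 2.1.** *Fix $(\mu,\nu)$. Then $\inf_kX_k>-\infty$ w.p.1 from every state if and only if all classes of $(\mu,\nu)$ are positive or flat. From a state of a negative or fluctuating class, $\inf_kX_k=-\infty$ w.p.1. The symmetric statements hold for $\sup_kX_k$.*

*Proof.* The chain enters $0$ or a class in finite time w.p.1. Classes with nonzero mean are covered by the strong law of large numbers, and on flat classes the costs telescope.

On a fluctuating class, the Poisson equation provides $h$ such that each variable $c+h(s)-h(i)$ has mean zero. At least one has positive variance. The costs of successive excursions from a fixed state are sums of these martingale differences. They are therefore i.i.d. with mean zero and finite positive variance, so their partial sums are unbounded in both directions. □

### 2.2 Q-Learning Algorithm

Starting from a given $Q_0\in\mathbb R^R$, the algorithm computes

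$$Q_{t+1}(x)=(1-\gamma_t(x))Q_t(x)+\gamma_t(x)\big(c_t^x+V_{s_t^x}(Q_t^x)\big),\qquad x\in R.\tag{2.2}$$

Here $\gamma_t(x)\ge0$ is a stepsize. The vector $Q_t^x$ has components $Q_t^x(y)=Q_{\tau_t^y(x)}(y)$, with delayed times $0\le\tau_t^y(x)\le t$.

We call this process a *run* if there is a filtration $\{\mathcal F_t\}$ such that:

- $\gamma_t(x)$ and $\tau_t^y(x)$ are $\mathcal F_t$-measurable;
- $(c_t^x,s_t^x)$ is $\mathcal F_{t+1}$-measurable and has conditional law $\mathbf P_x$ given $\mathcal F_t$.

A run is *admissible* if it satisfies the usual stepsize condition.

**Assumption 2.2.** *W.p.1, $\sum_t\gamma_t(x)=\infty$ and $\sum_t\gamma_t(x)^2<\infty$ for all $x\in R$.*

Convergence results also require that

$$\lim_{t\to\infty}\tau_t^y(x)=\infty\quad\text{w.p.1, for all }x,y\in R.\tag{2.3}$$

We write $\Gamma_1=\sum_{t,x}\gamma_t(x)$ and $\Gamma_2=\sum_{t,x}\gamma_t(x)^2$.

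Negating the costs and $Q_0$, and exchanging the two players, turns $Q_t$ into $-Q_t$ and exchanges the two parts of Assumption 2.1. It therefore suffices to study boundedness from below.

### 2.3 Boundedness of Q-Learning: Earlier Results

**Theorem 2.1** ([YB13, Theorem 3.1]). *In an MDP satisfying Assumption 1.1, every admissible run is bounded w.p.1.*

Under Assumption 1.1 every class is positive. Indeed, suppose a class has nonpositive mean. Use its controls on its states and a proper policy elsewhere. The resulting policy is improper and has no other class, so its expected $k$-stage costs are bounded above. This contradicts Assumption 1.1(ii).

By Lemma 2.1, Assumption 1.2 requires only that every class be positive or flat, and that some policy have no class other than flat ones. Thus it is weaker than Assumption 1.1.

Several ingredients of our analysis have earlier sources. Yu and Bertsekas give a short lower-bound proof when each one-stage cost either has positive mean or vanishes [YB13, Prop. 3.2]. The barriers defined below reduce our models to that situation by a change of potential, as in reward shaping [NHR99]. The use of perturbed models also follows [YB13]. Our quantitative estimate adapts Kingman's second-moment argument for queues [Kin62]. Games with the objective $\liminf_kX_k=-\infty$ were studied by Brázdil, Brožek and Etessami [BBE10], who proved the existence of stationary optimal policies for costs in $\{-1,0,1\}$. Neither [BBE10] nor [BBDGS18] concerns learning.

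We will use the following result.

**Theorem 2.2** (Kohlberg [Koh80]). *If $T:\mathbb R^n\to\mathbb R^n$ is piecewise affine and nonexpansive in the sup-norm, then there exist $J,\chi\in\mathbb R^n$ such that $T(J+t\chi)=J+(t+1)\chi$ for all $t\ge0$.*

## 3 Main Results

**Theorem 3.1.** *For any model of Section 2.1, the following are equivalent.*

*(a) Every admissible run is bounded w.p.1.*

*(b) Assumption 2.1 holds (for an MDP, Assumption 1.2).*

*(c) There is a $K$ such that every run with stepsizes in $[0,1]$ satisfies*

$$\mathrm E\sup_t\|Q_t\|\le\|Q_0\|+K(1+\mathrm E\Gamma_2).\tag{3.1}$$

*Moreover, all admissible runs are bounded above w.p.1 if and only if Assumption 2.1(i) holds, and bounded below w.p.1 if and only if Assumption 2.1(ii) holds. If each cost is a function of the transition $(i,u,j)$, these equivalences remain true when only runs without delays are considered.*

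The second theorem measures how far the iterates can fall. Define

$$\Phi(\Lambda)=\sup\ \mathrm E\Big[\sup_t\max_{x\in R}\big(-Q_t(x)\big)\Big],$$

where the outer supremum is over runs with $Q_0=0$, stepsizes in $[0,1]$, $\mathrm E\Gamma_1\le\Lambda$ and $\mathrm E\Gamma_2\le1$.

**Theorem 3.2.** *Every model belongs to exactly one of the following cases, where $\Lambda\to\infty$.*

*(a) Assumption 2.1(ii) holds, and $\Phi(\Lambda)=O(1)$.*

*(b) Assumption 2.1(ii) fails, the inequality $q\le Fq$ has a solution, and $\Phi(\Lambda)=\Theta(\sqrt\Lambda)$.*

*(c) The inequality $q\le Fq$ has no solution, and $\Phi(\Lambda)=\Theta(\Lambda)$.*

The proofs rest on an alternative: every model has either a *barrier* or a *trap*. A barrier bounds all runs from below. On a trap, the iterates can be lowered by $\varepsilon/2$ using stepsizes whose squares have expected sum $O(\varepsilon^2)$. Repeating this with $\varepsilon$ proportional to $1/r$, for $r=1,2,\dots$, gives an unbounded admissible run.

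### 3.1 Boundedness from Below Given a Barrier

For $q\in\mathbb R^R$, let $a_x$ and $\sigma_x^2$ be the mean and variance under $\mathbf P_x$ of

$$Z_x^q=c+V_s(q)-q(x).$$

Thus $a_x=(Fq)(x)-q(x)$. We call $q$ a *barrier* if, for each $x$, either $a_x>0$ or $Z_x^q=0$ almost surely. Our first estimate applies to any $q$.

**Proposition 3.1.** *Let $q\in\mathbb R^R$. Choose $b_x\ge0$, with $b_x>0$ whenever $\sigma_x>0$, and put $\Delta_0=\max_x(q(x)+b_x-Q_0(x))^+$. Every run with stepsizes in $[0,1]$ satisfies*

$$\mathrm E\sup_{t,x}\big(q(x)-Q_t(x)\big)\le\Delta_0+\sum_{x}\Big\{(b_x-a_x)^+\,\mathrm E\sum_t\gamma_t(x)+\frac{\sigma_x^2}{2b_x}\,\mathrm E\sum_t\gamma_t(x)^2\Big\}.$$

*A term is omitted when its factor $(b_x-a_x)^+$ or $\sigma_x^2$ is zero.*

*Proof.* Let $\xi_t(x)=(Fq)(x)-c_t^x-V_{s_t^x}(q)$. Given $\mathcal F_t$, it has mean zero and variance $\sigma_x^2$. Starting from $e_0(x)=0$, define

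$$\begin{aligned}\hat e_t(x)&=(1-\gamma_t(x))e_t(x)+\gamma_t(x)\xi_t(x),\\ e_{t+1}(x)&=\min\{b_x,\hat e_t(x)\},\qquad l_t(x)=(\hat e_t(x)-b_x)^+,\end{aligned}\tag{3.2}$$

and

$$\Delta_{t+1}=\Delta_t+\sum_x\big[l_t(x)+\gamma_t(x)(b_x-a_x)^+\big].$$

We claim that

$$Q_t(x)\ge q(x)+b_x-e_t(x)-\Delta_t\qquad\text{for all }t,x.\tag{3.3}$$

This holds at $t=0$. Suppose it holds up to time $t$. Since $e_\tau(x)\le b_x$ and $\Delta_\tau$ is nondecreasing, $Q_\tau\ge q-\Delta_t$ for all $\tau\le t$. By (2.1), whatever the delays,

$$c_t^x+V_{s_t^x}(Q_t^x)\ge q(x)+a_x-\xi_t(x)-\Delta_t.$$

Substitution in (2.2) gives

$$Q_{t+1}(x)\ge q(x)+b_x-\hat e_t(x)-\gamma_t(x)(b_x-a_x)-\Delta_t.$$

As $\hat e_t=e_{t+1}+l_t$, this proves (3.3) at $t+1$. In particular, $Q_t\ge q-\Delta_t$ for all $t$.

It remains to bound $\sum_tl_t(x)$, which vanishes if $\sigma_x=0$. Otherwise, suppressing $x$, we have

$$e_{t+1}^2+2b\,l_t\le\hat e_t^2\le e_t^2+2\gamma_t(1-\gamma_t)e_t\xi_t+\gamma_t^2\xi_t^2.\tag{3.4}$$

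Taking expectations and summing gives $2b\,\mathrm E\sum_tl_t\le\sigma^2\,\mathrm E\sum_t\gamma_t^2$. The stated bound follows. □

**Proposition 3.2.** *Suppose a barrier exists.*

*(a) For every run with stepsizes in $[0,1]$, there is a random variable $Y\ge0$ such that $Q_t\ge-\|Q_0\|-Y$ for all $t$, and $\mathrm EY\le K(1+\mathrm E\Gamma_2)$.*

*(b) If in addition the costs are bounded and $\Gamma_2\le B$ for a constant $B$, then*

$$\mathbf P\big(Y>K(1+B+z\sqrt B)\big)\le|R|e^{-z^2/2},\qquad z\ge0.$$

*(c) Let $p\ge2$ and suppose the costs have finite $p$th moments. Every run with $\sum_{t,x}\gamma_t(x)^{1+p/2}<\infty$ w.p.1 is bounded below w.p.1. With $p=2$, this covers every admissible run.*

The stepsize condition in (c) is a familiar one in stochastic approximation [Ben99].

*Proof.* (a) Apply the preceding proof to a barrier $q$, with $b_x=a_x$. We may take $Y=\|q\|+\|Fq\|+\sum_{t,x}l_t(x)$.

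(b) If $|\xi_t(x)|\le H$, then also $|e_t(x)|\le H$. For each $x$ with $b_x>0$, (3.4) gives

$$2b\sum_tl_t\le H^2B+2\sup_n\sum_{t<n}\gamma_t(1-\gamma_t)e_t\xi_t.$$

The martingale on the right has increments bounded by the predictable quantities $H^2\gamma_t$. By the maximal Azuma–Hoeffding inequality, its supremum exceeds $H^2z\sqrt B$ with probability at most $e^{-z^2/2}$. Take a union bound over $x$.

(c) First let the stepsizes lie in $[0,1]$, and fix $x$ with $b_x>0$. Convexity gives $|\hat e_t|^p\ge|e_{t+1}|^p+pb^{p-1}l_t$. A second-order expansion of $|\cdot|^p$ at $(1-\gamma_t)e_t$ gives

$$\mathrm E[\,|\hat e_t|^p\mid\mathcal F_t]\le(1-\gamma_t)|e_t|^p+K\big(\gamma_t^2|e_t|^{p-2}+\gamma_t^p\big)\le|e_t|^p+K\gamma_t^{1+p/2}.$$

The last step holds because $K\gamma^2|e|^{p-2}-\gamma|e|^p$ is positive only when $e^2<K\gamma$. Hence $\mathrm E\sum_tl_t\le K\,\mathrm E\sum_t\gamma_t^{1+p/2}$.

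For a general run, define (3.2) with stepsizes $\min\{1,\gamma_t(x)\}$. For each integer $m$, apply the last estimate after multiplying these stepsizes by the $\mathcal F_t$-measurable indicator of $\{\sum_{k\le t}\gamma_k(x)^{1+p/2}\le m\}$. On almost every path some $m$ leaves them unchanged, so $\sum_{t,x}l_t(x)<\infty$ w.p.1.

On such a path, choose $t_0$ so that all stepsizes are at most $1$ from time $t_0$ on. Enlarge $\Delta_0$ so that (3.3) holds for $t\le t_0$. The induction for (3.3) then applies from $t_0$ on, and $Q_t\ge q-\sup_k\Delta_k$, where the supremum is finite. □

### 3.2 Existence of a Barrier

Let $C\subset R$ be nonempty, and let $D$ be the set of states occurring in its pairs. We call $C$ *closed* if:

- all possible successors of its pairs lie in $D$;
- it contains every pair at each state of $D\cap S_{\max}$;
- it contains exactly one pair at each state of $D\cap S_{\min}$.

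A closed set contains at least one class, and it satisfies

$$V_j(Q)\le\max_{v:(j,v)\in C}Q(j,v),\qquad j\in D.\tag{3.5}$$

A *trap* is a closed set in which every class is negative or fluctuating.

**Proposition 3.3.** *If Assumption 2.1(ii) holds, there is a barrier. If it fails, there is a trap.*

For the proof, we shift a small probability toward the cheapest outcome of each transition. Let $g_{xj}=\mathrm E_x[c\mid s=j]$. Put $\theta_x=0$ if $c=g_{xs}$ almost surely, and $\theta_x=1$ otherwise. For $\delta\in[0,1)$ and $J\in\mathbb R^S$, extended by $J(0)=0$, define

$$(G_\delta J)(x)=(1-\delta)\,\mathrm E_x[c+J(s)]+\delta\min_{j:\,p_{xj}>0}\{g_{xj}+J(j)-\theta_x\}$$

and $(T_\delta J)(i)=V_i(G_\delta J)$. Then

$$(G_\delta J)(x)\le\mathrm E_x[c+J(s)].\tag{3.6}$$

For $\delta>0$, equality holds in (3.6) exactly when $c+J(s)$ is $\mathbf P_x$-almost surely constant.

**Lemma 3.1.** *Let $\delta\in[0,1)$. If $J\le T_\delta J$ has no solution, there are a closed set $C$ and a vector $J$ such that*

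$$(G_\delta J)(i,u)<J(i),\qquad(i,u)\in C.\tag{3.7}$$

*Proof.* The map $T_\delta$ is piecewise affine and nonexpansive. Take $J,\chi$ from Theorem 2.2, and set $\chi(0)=0$. Since $T_\delta J=J+\chi$, the hypothesis forces $m=\min_i\chi(i)<0$. Let $D=\{i:\chi(i)=m\}$.

Consider $(G_\delta(J+t\chi))(x)-tm$ as $t\to\infty$. If all successors of $x$ lie in $D$, it equals $(G_\delta J)(x)$ for every $t$. Otherwise it is at least

$$(G_\delta J)(x)+t(1-\delta)\sum_jp_{xj}(\chi(j)-m),$$

which tends to $+\infty$.

For $i\in D$ and all $t\ge0$, we have $(T_\delta(J+t\chi))(i)-tm=J(i)+m$. If $i\in S_{\max}$, it follows that every pair $x$ at $i$ has all its successors in $D$ and satisfies $(G_\delta J)(x)\le J(i)+m$. If $i\in S_{\min}$, at least one pair has these properties, and we select one. These pairs form $C$. □

**Lemma 3.2.** *Every model has a barrier or a trap.*

*Proof.* Suppose $J\le T_\delta J$ for some $\delta\in(0,1)$ and some $J$. Put $q=G_\delta J$. Then $V_j(q)\ge J(j)$, so

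$$Z_x^q\ge c+J(s)-(G_\delta J)(x).$$

By (3.6) and its equality case, the right side has positive mean or vanishes almost surely. The same is then true of $Z_x^q$, so $q$ is a barrier.

Otherwise, Lemma 3.1 applies for every $\delta\in(0,1)$. Since $R$ is finite, there is a sequence $\delta\downarrow0$ along which (3.7) holds with one closed set $C$ and with vectors $J_\delta$. We show that $C$ is a trap. Fix a class contained in $C$, with transition matrix $P$ and expected cost vector $g$.

For each pair of the class, choose a successor attaining the minimum in $G_\delta J_\delta$. On the states of the class, (3.7) becomes $g_\delta+P_\delta J_\delta<J_\delta$, where $P_\delta$ is stochastic, $P_\delta\to P$ and $g_\delta\to g$. Any invariant distribution $\pi_\delta$ of $P_\delta$ satisfies $\pi_\delta g_\delta<0$. Every limit point of $\pi_\delta$ is the invariant distribution of $P$. Hence the class has nonpositive mean.

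Suppose the class is flat, with function $h$. Then $\theta_x=0$ and $g_{xj}=h(i)-h(j)$ for its pairs $x=(i,u)$. Let $i$ minimize $J_\delta-h$ over its states, and let $x$ be its pair at $i$. Every successor $j$ of $x$ satisfies $g_{xj}+J_\delta(j)\ge J_\delta(i)$. Thus $(G_\delta J_\delta)(x)\ge J_\delta(i)$, contradicting (3.7). □

*Proof of Prop. 3.3.* By Lemma 3.2, it suffices to show that a trap violates Assumption 2.1(ii) and that a barrier implies it.

Given a trap $C$, let $\mu$ use its pairs on $D\cap S_{\min}$. For every $\nu$, the chain induced by $(\mu,\nu)$ has a class contained in $C$. By Lemma 2.1, Assumption 2.1(ii) fails.

Given a barrier $q$, let $\nu(i)$ maximize $q(i,\cdot)$ for $i\in S_{\max}$. Whatever the minimizer does, each pair $x=(i,u)$ that is used satisfies $q(x)\ge V_i(q)$. Hence $c\ge Z_x^q+V_i(q)-V_s(q)$. Realize the trajectory by drawing the successive outcomes of each pair from its own i.i.d. sequence, and let $Z_{x,1},Z_{x,2},\dots$ be the corresponding copies of $Z_x^q$. Telescoping gives

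$$\inf_kX_k\ge-2\|q\|+\sum_{x}\inf_{n\ge0}\sum_{m=1}^nZ_{x,m}.\tag{3.8}$$

Each random walk on the right has positive drift or is identically zero, so its infimum is finite w.p.1. □

### 3.3 Unboundedness in the Presence of a Trap

**Proposition 3.4.** *Let $C$ be a trap. For every $Q_0$ there is an admissible run such that*

$$\liminf_{t\to\infty}Q_t(x)=-\infty\quad\text{w.p.1, for all }x\in C.$$

*The run updates one component at a time, has stepsizes in $[0,1]$, and satisfies (2.3) and $\mathrm E\Gamma_2<\infty$. It has no delays unless a single pair of $C$ forms a fluctuating class.*

The proof has three steps. We first choose coordinates on the trap, then estimate a scalar hitting time, and finally construct the schedule.

#### 3.3.1 A potential and a ranking on the trap

**Lemma 3.3.** *Let $C$ be a trap with state set $D$. There are functions $h:D\to\mathbb R$ and $\rho:C\to[0,\infty)$ with the following properties. Write $Z_x=c+h(s)-h(i)$ for $x=(i,u)\in C$, and $\bar\rho(j)=\max_{v:(j,v)\in C}\rho(j,v)$. Then:*

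*(a) $\mathrm E_xZ_x\le0$ for all $x\in C$;*

*(b) if $Z_x=0$ almost surely, then $\rho(x)=1+\mathrm E_x\bar\rho(s)$.*

*Proof.* Consider the auxiliary model with states $D$, pairs $C$ and costs $-c$, in which all states belong to the minimizer. If (3.7) held in this model with $\delta=0$, averaging it over a class would produce a positive class of the original model inside $C$. This is impossible. By Lemma 3.1, there is a $J$ with $J(i)\le\mathrm E_x[-c+J(s)]$ for all $x=(i,u)\in C$. Taking $h=-J$ proves (a).

Next form a total reward problem on $D$ with pairs $C$. A pair with $Z_x=0$ almost surely earns reward $1$ and keeps its transition probabilities. Every other pair earns $0$ and terminates. An improper policy in this problem would yield a flat class in $C$, so all policies are proper. By [BT91], the optimal Q-factors $\rho$ of this problem are finite and satisfy its Bellman equation. They are nonnegative, and that equation gives (b). □

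#### 3.3.2 A hitting time estimate

**Lemma 3.4.** *Let $(Z_k,\zeta_k,I_k)$ be i.i.d. copies of $(Z,\zeta,I)$, where $Z,\zeta$ are square integrable and $I\in\{0,1\}$. Suppose one of the following holds:*

*(i) $Z=0$ almost surely and $\mathrm E\zeta\le-1$;*

*(ii) $\mathrm EZ<0$;*

*(iii) $\mathrm EZ=0$, $\mathrm EZ^2>0$ and $\mathrm EI<1$.*

*Define $w_0=0$,*

$$w_{k+1}=(1-\varepsilon^2)w_k+\varepsilon^2I_kw_k^++\varepsilon Z_k+\varepsilon^2\zeta_k,\tag{3.9}$$

*and $N=\inf\{k:w_k\le-1/2\}$. There are $K<\infty$ and $\kappa>0$ such that, for all sufficiently small $\varepsilon\in(0,1]$,*

$$\varepsilon^2\,\mathrm EN\le K,\qquad\mathbf P(N>\kappa/\varepsilon)\ge1/2.$$

*Proof.* The increment from a point $w$ is $d=\varepsilon Z+\varepsilon^2(\zeta-w+Iw^+)$. For $w>-1/2$,

$$\mathrm Ed\le\varepsilon\,\mathrm EZ+\varepsilon^2(\mathrm E\zeta+1/2).\tag{3.10}$$

We first find an increasing Lipschitz function $f$, independent of $\varepsilon$, such that for small $\varepsilon$,

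$$\mathrm Ef(w+d)\le f(w)-\varepsilon^2/2\qquad\text{for all }w>-1/2.\tag{3.11}$$

In cases (i) and (ii), (3.10) shows that $f(w)=w$ works.

In case (iii), put

$$\sigma^2=\mathrm EZ^2,\qquad\beta=|\mathrm E\zeta|+\tfrac12,\qquad W=\frac{\beta+1}{1-\mathrm EI},\qquad\lambda=\frac{4\beta}{\sigma^2}.$$

Let $f(w)=w-Ae^{-\lambda w}$ for $w\ge-1$, continued along its tangent for $w<-1$. Choose $A>0$ so large that

$$\beta f'(w)+\tfrac12\sigma^2f''(w)=\beta-A\lambda\beta e^{-\lambda w}\le-1\qquad\text{on }[-1/2,W].\tag{3.12}$$

The function $f$ is concave and Lipschitz, with $f'\ge1$. For $w\ge W$ we have $\mathrm Ed\le-\varepsilon^2$, so concavity gives (3.11).

For $w\in[-1/2,W]$ and all real $d$,

$$\big|f(w+d)-f(w)-f'(w)d-\tfrac12f''(w)d^2\big|\le Kd^2\min\{1,|d|\}.$$

On this interval $|d|\le\varepsilon(|Z|+|\zeta|+W)$. By dominated convergence, the expected remainder is $o(\varepsilon^2)$ uniformly in $w$. Also $\mathrm Ed^2=\varepsilon^2\sigma^2+o(\varepsilon^2)$ uniformly, and $\mathrm Ed\le\varepsilon^2\beta$. Hence (3.12) gives (3.11) on this interval too.

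Now let $N_m=\min\{N,m\}$ for $m\ge1$, and let $\eta_k=|Z_k|+|\zeta_k|$. Since $w_{N_m-1}>-1/2$, we have $w_{N_m}\ge-1/2-\varepsilon\eta_{N_m-1}$. Moreover,

$$\mathrm E\eta_{N_m-1}^2\le\mathrm E\sum_{k<N_m}\eta_k^2=\mathrm EN_m\cdot\mathrm E\eta_0^2.$$

Summing (3.11) up to $N_m$, and using that $f$ is increasing and Lipschitz, we obtain

$$\tfrac12\varepsilon^2\,\mathrm EN_m\le f(0)-\mathrm Ef(w_{N_m})\le K\Big(1+\sqrt{\varepsilon^2\,\mathrm EN_m}\Big).$$

Thus $\varepsilon^2\,\mathrm EN_m$ is bounded uniformly in $m$ and $\varepsilon$. Letting $m\to\infty$ proves the first assertion.

Finally, $|w_{k+1}|\le|w_k|+\varepsilon\eta_k$. Markov's inequality gives $\mathbf P(N\le\kappa/\varepsilon)\le2\kappa\,\mathrm E\eta_0$, which is at most $1/2$ for small $\kappa$. □

#### 3.3.3 Constructing the run

Fix $h,\rho$ from Lemma 3.3. Let all samples $(c_t^x,s_t^x)$ be independent, and let $\mathcal F_t$ be generated by those drawn before time $t$. Call a vector $Q$ *$(\varepsilon,\ell)$-low* if

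$$Q(i,u)\le h(i)+\ell+\varepsilon\rho(i,u)\qquad\text{for all }(i,u)\in C.$$

A *round with parameter $\varepsilon$* treats the pairs of $R$ one after another, in a fixed order. A pair outside $C$ receives one update, with stepsize $\varepsilon$. A pair $x=(i,u)\in C$ receives a *phase* of consecutive updates with stepsize $\varepsilon^2$.

All updates use current values, with one exception. If $\{x\}$ is a fluctuating class, then throughout the phase of $x$, the delayed vector $Q_t^x$ retains the value that component $x$ had at the start of the phase.

To specify the length of the phase of $x$, feed its successive samples into (3.9), with

$$Z=Z_x,\qquad\zeta=\bar\rho(s)-\rho(x),\qquad I=\mathbf 1\{s=i\}.$$

In the exceptional case take $I=0$ instead. The phase ends after $N$ updates. This rule uses only past samples, so the stepsizes and delayed times are $\mathcal F_t$-measurable.

**Lemma 3.5.** *There are $\varepsilon_0\in(0,1]$ and $K_1<\infty$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

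*(a) A round ends w.p.1. The expected sum of its stepsizes is at most $K_1$, and that of their squares is at most $K_1\varepsilon^2$.*

*(b) If the iterate is $(\varepsilon,\ell)$-low at the start of a round, it is $(\varepsilon,\ell-\varepsilon/2)$-low at the end.*

*Proof.* (a) We check that Lemma 3.4 applies to each $x=(i,u)\in C$. If $Z_x=0$ almost surely, Lemma 3.3(b) gives case (i). If $\mathrm E_xZ_x<0$, we have case (ii). Otherwise $Z_x$ has mean zero and positive variance. Then either $p_{xi}<1$, or $\{x\}$ is a fluctuating class and $I=0$. Both give case (iii). Summing the bounds $\varepsilon^2\,\mathrm EN\le K$ over $C$, and adding the single updates outside $C$, proves (a).

(b) Suppose the iterate is $(\varepsilon,\ell)$-low at the start of the phase of $x=(i,u)$. We claim that after $k$ updates of the phase,

$$Q(x)\le h(i)+\ell+\varepsilon(\rho(x)+w_k).\tag{3.13}$$

This holds for $k=0$. The other components do not change during the phase. So if (3.13) holds for $k$, then (3.5) bounds the next target $c+V_s(Q_t^x)$ by

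$$c+h(s)+\ell+\varepsilon\big(\bar\rho(s)+I_kw_k^+\big)=h(i)+\ell+Z_k+\varepsilon\big(\rho(x)+\zeta_k+I_kw_k^+\big).$$

Averaging this bound and (3.13), with weights $\varepsilon^2$ and $1-\varepsilon^2$, gives (3.13) for $k+1$.

At the end of the phase, $Q(x)\le h(i)+\ell+\varepsilon\rho(x)-\varepsilon/2$. In particular, the iterate is still $(\varepsilon,\ell)$-low when the next phase starts. Updates outside $C$ do not affect this property. After all phases, every component in $C$ satisfies the improved bound. □

*Proof of Prop. 3.4.* Perform successive rounds with parameters $\varepsilon_r=\varepsilon_0/r$, $r\ge1$. Let $\rho^*=\max_C\rho$. The initial vector is $(\varepsilon_1,\ell_1)$-low for $\ell_1=\|Q_0\|+\|h\|$. An $(\varepsilon_r,\ell)$-low vector is also $(\varepsilon_{r+1},\ell+(\varepsilon_r-\varepsilon_{r+1})\rho^*)$-low. By Lemma 3.5(b) and telescoping, at the end of round $r$,

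$$Q(i,u)\le h(i)+\ell_1+\varepsilon_1\rho^*-\tfrac12\sum_{k=1}^r\varepsilon_k,\qquad(i,u)\in C.$$

The right side tends to $-\infty$.

It remains to check the conditions on the run. Lemma 3.5(a) gives $\mathrm E\Gamma_2\le K_1\sum_r\varepsilon_r^2<\infty$. Condition (2.3) holds because every phase ends. For $x\notin C$, the stepsizes sum to $\sum_r\varepsilon_r=\infty$.

For $x\in C$, let $N_r$ be the length of its phase in round $r$. Each phase starts at a stopping time and its length depends only on its own samples, so the $N_r$ are independent. We have

$$\sum_t\gamma_t(x)=\sum_r\varepsilon_r^2N_r\ge\kappa\sum_r\varepsilon_r\mathbf 1\{N_r>\kappa/\varepsilon_r\}.$$

The last series has independent, bounded, nonnegative terms. By Lemma 3.4 their means have infinite sum, so it diverges w.p.1. Thus the run is admissible. □

*Proof of Theorem 3.1.* If Assumption 2.1(ii) holds, Prop. 3.3 provides a barrier. By Prop. 3.2(c), every admissible run is then bounded below w.p.1. If it fails, Props. 3.3 and 3.4 provide an admissible run that is unbounded below w.p.1. This run has stepsizes in $[0,1]$ and $\mathrm E\Gamma_2<\infty$, so it also violates (3.1).

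Symmetry gives the corresponding statements for Assumption 2.1(i). When both parts hold, Prop. 3.2(a), applied to $Q_t$ and to $-Q_t$, gives (3.1).

Finally, if the costs are functions of $(i,u,j)$, a class consisting of one pair has a constant cost and cannot be fluctuating. The run of Prop. 3.4 then has no delays. □

The exception concerning delays is needed. Consider a model with one state and one control, which is a self-loop with a nondegenerate cost of mean zero. Without delays, $Q_{t+1}=Q_t+\gamma_tc_t$, and every admissible run converges. With delays, Prop. 3.4 gives an unbounded one.

### 3.4 Worst-Case Growth

*Proof of Theorem 3.2.* A barrier satisfies $q\le Fq$, so by Prop. 3.3 the three model conditions are exclusive and exhaustive. Case (a) follows from Prop. 3.2(a).

In case (b), apply Prop. 3.1 to a solution of $q\le Fq$, with $b_x=\Lambda^{-1/2}$. Since $a_x\ge0$, this gives $\Phi(\Lambda)=O(\sqrt\Lambda)$.

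For the lower bound, take a trap and let $\Lambda$ be large. Perform $r=\lfloor\Lambda/K_1\rfloor$ rounds with the same parameter $\varepsilon=\Lambda^{-1/2}$, and then set all stepsizes to zero. By Lemma 3.5, $\mathrm E\Gamma_1\le\Lambda$ and $\mathrm E\Gamma_2\le1$, and the components in $C$ end at or below $K-r\varepsilon/2$. Hence $\Phi(\Lambda)=\Omega(\sqrt\Lambda)$.

In case (c), Prop. 3.1 with $q=0$ and $b_x=1$ gives $\Phi(\Lambda)=O(\Lambda)$.

For the lower bound, note that $J\le T_0J$ would make $q=G_0J$ a solution of $q\le Fq$. Lemma 3.1 therefore provides a closed set $C$, a function $h$ and a number $\alpha>0$ such that $Z_x=c+h(s)-h(i)$ has mean at most $-\alpha$ for all $x=(i,u)\in C$.

Use rounds as before, without delays, but determine the phase lengths from (3.9) with $Z=0$, $\zeta=Z_x/\alpha$ and $I=\mathbf 1\{s=i\}$. Case (i) of Lemma 3.4 gives the bounds of Lemma 3.5(a). Suppose $Q(i,u)\le h(i)+\ell$ on $C$ at the start of a phase. The induction for (3.13) now gives $Q(x)\le h(i)+\ell+\alpha w_k$, because the target is at most $h(i)+\ell+\alpha(\zeta_k+I_kw_k^+)$. Each round therefore lowers $\ell$ by $\alpha/2$. The same choices of $r$ and $\varepsilon$ give $\Phi(\Lambda)=\Omega(\Lambda)$. □

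### 3.5 Consequences and Remarks

Under Assumption 2.1 the Bellman equation may have many solutions. Boundedness nevertheless permits a monotonicity argument in the spirit of [Tsi94, Theorem 2].

**Corollary 3.1.** *Let Assumption 2.1 hold, and consider an admissible run satisfying (2.3). W.p.1, there are solutions $Q^-,Q^+$ of the Bellman equation such that*

$$Q^-\le\liminf_tQ_t\le\limsup_tQ_t\le Q^+.$$

*In particular, $Q_t(x)$ converges at every pair $x$ at which all solutions agree.*

*Proof.* By Theorem 3.1, $\bar Q=\limsup_tQ_t$ is finite. For any $\eta>0$, the targets in (2.2) are eventually at most $c_t^x+V_{s_t^x}(\bar Q)+\eta$. The stepsize-weighted running averages of $c_t^x$ and $\mathbf 1\{s_t^x=j\}$ converge w.p.1 to their means [YB13, Eqs. (3.12)–(3.13)]. Hence $\bar Q\le F\bar Q+\eta$, and so $\bar Q\le F\bar Q$.

The sequence $F^k\bar Q$ is therefore nondecreasing. By Prop. 3.3 and symmetry, there is a $q'\ge Fq'$, and then $F^k\bar Q\le q'+\|\bar Q-q'\|$ for all $k$. Its limit is the required $Q^+$. The construction of $Q^-$ is symmetric. □

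**Remark 3.1 (Finite optimal cost).** Consider an MDP with a proper policy. Assumption 1.2 is then equivalent to the following: the expected total cost, where defined, is bounded below over all *history-dependent* policies that terminate w.p.1.

In one direction, (3.8) holds for all such policies, and its right side is integrable [Kin62]. Conversely, one can stay in a negative or fluctuating class until the accumulated cost falls below any prescribed level, and then switch to a proper policy. For integer costs, this finiteness question was settled in [BBDGS18]. Theorem 3.1 thus says that, given a proper policy, all admissible runs are bounded exactly when the shortest path problem has a finite value in this sense.

**Remark 3.2 (The models of [YB13] and [Yu14]).** The formal conditions of [YB13] prescribe only the conditional law of the successor, the conditional mean of the cost, and a bound on its conditional variance. When all $b_x$ are positive, Prop. 3.1 needs no more, with $\sigma_x^2$ read as a conditional variance bound.

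Under Assumption 1.1 there is a barrier with all $a_x>0$. Indeed, all classes remain positive after the costs are lowered by a small $\eta>0$. Lemma 3.1 with $\delta=0$ then gives $J+\eta\le T_0J$, and $q=G_0J-\eta$ satisfies $Fq\ge q+\eta$. For the other side, let $J$ be the cost of a proper policy when the costs are raised by $\eta$. Then $q'=G_0J+\eta$ satisfies $Fq'\le q'-\eta$. Hence boundedness and (3.1) hold under exactly the sampling conditions of [YB13].

Section 3.1 also applies when $V_j$ is the value of a matrix game, since it uses only (2.1). In the simultaneous-move games of [Yu14], each player has a randomized stationary policy against which the opponent's problem satisfies Assumption 1.1, with signs reversed for the maximizer [Yu14, Lemma 2.3]. Applying the first construction above to these two problems yields $q$ and $q'$, so (3.1) holds for those games too. We do not claim a necessary condition for simultaneous-move games.

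## 4 An Illustrative Example

We adapt the example of [YB13, Section 4]. There are two nonterminal states, both belonging to the minimizer. Control $0$ terminates at a standard normal cost. Control $1$ moves from state $2$ to state $1$ at cost $1$. It moves from state $1$ to state $2$ at cost $a+\sigma\omega$, where $\omega=\pm1$ with equal probabilities. The only class is $C=\{(1,1),(2,1)\}$.

For $a>-1$, Assumption 1.1 holds. For $a<-1$, the class is negative and $\Phi(\Lambda)=\Theta(\Lambda)$. Consider the boundary value $a=-1$. The operator $F$ does not depend on $\sigma$, and it has the unbounded family of fixed points

$$Q(1,0)=Q(2,0)=0,\qquad Q(1,1)=y-1,\qquad Q(2,1)=y,\qquad y\le0.$$

If $\sigma=0$, the class is flat. For every $z>0$, the vector with $q(1,\cdot)=-1-z$ and $q(2,\cdot)=-z$ is a barrier. The variables $Z_x^q$ vanish on $C$, and at the terminating pairs they have variance $1$ and means $1+z$ and $z$. For $Q_0=0$ and stepsizes in $[0,1]$, Prop. 3.1 applies with $b_x=a_x$ and $\Delta_0=0$. It gives

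$$\mathrm E\sup_t\big(-Q_t(2,1)\big)\le\inf_{z>0}\Big(z+\frac{\mathrm E\Gamma_2}{2z}\Big)=\sqrt{2\,\mathrm E\Gamma_2}.$$

If $\sigma>0$, however small, the class is fluctuating and $C$ is a trap. In Lemma 3.3 we may take $h(1)=-1$, $h(2)=0$, $\rho(1,1)=0$ and $\rho(2,1)=1$. Each round updates $Q(1,1)$ until its averaged noise is favorable, and moves $Q(2,1)$ toward the lowered value. The resulting run is admissible, has no delays, and is unbounded below w.p.1. Here $\Phi(\Lambda)=\Theta(\sqrt\Lambda)$. Thus the Bellman operator does not determine whether Q-learning is bounded.

A one-state variant shows that the linear dependence on $\mathrm E\Gamma_2$ in (3.1) cannot be improved, even under Assumption 1.1. Give the state one free terminating control and two self-loops. Each loop costs $-1$ with probability $1/3$ and $+1$ otherwise, so both are positive classes.

Start from $Q_0=0$ and update all three components $n$ times, with independent samples and unit stepsizes. The smaller of the two sampled loop costs has mean $-1/9$. Therefore $\mathrm E\min_uQ_n(1,u)\le-n/9$, while $\Gamma_2=3n$.
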